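# Exact real-time computing on sampled inputs with a single feedback applied to generic neural circuit models

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedback can turn a fixed circuit into a universal analog computer. The theorem of Maass, Joshi and Sontag that establishes this covers feedback linearizable circuits, which are rare among recurrent networks. We study universality for bounded signals and for inputs that are held constant between the points of an arbitrarily fine time grid. In this setting a circuit with $N\ge3$ state variables and one memoryless scalar feedback can reproduce *every* smooth input-driven system of dimension $N-1$, without error and for unlimited time. It only needs one periodic trajectory, possibly an equilibrium, that satisfies a controllability rank condition. The readout sees the circuit state and the current input; for the scalar equations of Maass, Joshi and Sontag, of order at most $N-2$, the state suffices. The dimension $N-1$ is optimal, and for analytic circuits the condition is also necessary. It holds for almost all rate networks with tanh or logistic neurons. For these networks the time grid cannot be dispensed with: no equation of that type of order three or more can be simulated exactly for all inputs.

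## 1 Introduction

A recurrent circuit with fixed connections can be programmed by feeding a function of its state back into it. Maass, Joshi and Sontag [1, Theorem 2.1] showed that each circuit in a class $\mathcal S_n$ can simulate in this way every $n^{th}$ order differential equation with an additive input. But $\mathcal S_n$ consists of the globally feedback linearizable systems [2]. For $n\ge3$ these have to satisfy involutivity identities [3], which a small change of synaptic weights will usually destroy. Hence the theorem leaves out the randomly connected circuits that motivated it. The classical approximation theorems for recurrent networks [4, 5] do not fill this gap, since they choose the network after the task and allow an error.

Closer in method are results that realize a prescribed map as the endpoint map of a control system. Agrachev and Caponigro treat bracket generating control fields, exactly without drift [6] and approximately with drift [7]. For linear systems, linear and suitably monotone maps are treated in [8, 9]. All of these use feedback that depends explicitly on time, and they concern a single final instant. Also related is Poláčik's realization of a dense set of vector fields through one scalar nonlinearity in a parabolic equation [10].

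We present here a theory of exact simulation by time-invariant feedback that applies to generic circuits. It enlarges the class of circuits to one that is the largest possible in the analytic case. It also admits arbitrary smooth target systems, and it needs one feedback where [1] uses one for each equation. In return signals have to be bounded, one or two extra state variables are used, and exactness is obtained for sampled inputs. We prove that generic networks leave no way around the last restriction, and we bound the error for other inputs. All proofs are given in the Appendix.

## 2 Computational Theory

A *circuit* is a smooth ($C^\infty$) system with one scalar feedback channel,

$$x'=f(x)+g(x)\,v,\qquad x\in\mathbb R^N.\tag{1}$$

The targets in [1] are the equations

$$z^{(n)}=G(z,z',\dots,z^{(n-1)})+u.\tag{2}$$

We allow arbitrary smooth systems with any number $k$ of input streams,

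$$z'=F(z,u),\qquad z\in\mathbb R^n,\ u\in\mathbb R^k.\tag{3}$$

An input is *$\tau$-held* if it is constant on each interval $[j\tau,(j+1)\tau)$. A *task* consists of a system (3), a step $\tau>0$, and closed balls $Z\subset\mathbb R^n$ and $U\subset\mathbb R^k$ around the origin, of any size.

The circuit *simulates* the task if there are a smooth feedback $v=K(x,u)$, a smooth readout $h(x,u)$ and a compact set $\mathcal C\subset\mathbb R^N$ with the following property. For each $z(0)\in Z$ there is a state $x(0)$ such that, for every $\tau$-held input with values in $U$,

$$x(t)\in\mathcal C\quad\text{and}\quad h(x(t),u(t))=z(t)\qquad\text{as long as $z$ stays in $Z$.}$$

The circuit is *$n$-universal* if it simulates all tasks of dimension $n$. Tasks of smaller dimension are then covered by adding dummy variables.

Along a trajectory $\gamma$ of (1) with control $v_0$, the linearization is

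$$\xi'=A(t)\xi+B(t)w,\qquad A=Df(\gamma)+v_0\,Dg(\gamma),\quad B=g(\gamma).\tag{4}$$

Put $B_0=B$ and $B_{i+1}=AB_i-B_i'$. We call a smooth periodic pair $(\gamma,v_0)$ a *regular loop* if $B_0(t),B_1(t),\dots$ span $\mathbb R^N$ for every $t$. This is the controllability test of Silverman and Meadows [11], applied along a closed trajectory as in Coron's return method [12]. Constant pairs are allowed. Thus every equilibrium with controllable linearization is a regular loop, and every circuit in $\mathcal S_N$ has one.

**Theorem 2.1** *Let $N\ge3$, and assume that the circuit (1) has a regular loop with $|v_0|<\eta$. Then it is $(N-1)$-universal, with feedback $|K|<\eta$.*

*For each task of dimension $N-1$ and each $\varepsilon>0$ one can also achieve the following.*

*(a) For $\tau$-held inputs in $U$, the pure state readout $h(x(t),0)$ equals $z(t)$ at all times $j\tau$. It is within $\varepsilon$ of $z(t)$ at all other times, as long as $z$ stays in $Z$.*

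*(b) For every piecewise $C^1$ input in $U$, the output $y(t)=h(x(t),u(t))$ satisfies, as long as it stays in $Z$,*

$$\Big|\,y(t)-y(s)-\int_s^tF(y(r),u(r))\,dr\,\Big|\le\varepsilon\cdot\mathrm{Var}(u;[s,t]),\tag{5}$$

*where* Var *denotes total variation.*

Note that for held inputs no error accumulates, even if the target is chaotic. The loop serves as a clock, and the state of the target is stored in a small displacement transversal to it. An oscillating control moves all $N-1$ transversal coordinates as required, in such a way that different target states never meet. This is what allows the control to be written as a function of circuit state and input.

With one more state variable, the equations (2) can be simulated with feedback and readout of precisely the form used in [1].

**Theorem 2.2** *Assume that (1) has a regular loop with $|v_0|<\eta$, and that $1\le n\le N-2$. Then every task of the form $z'=F_0(z)+uF_1(z)$ with $z\in\mathbb R^n$ and scalar $u$, in particular every task given by an equation (2), is simulated with a feedback $|K(x,u)|<\eta$ and a readout $h(x)$ that does not depend on $u$.*

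The next result shows that neither the dimension nor the hypothesis in Theorem 2.1 can be improved.

**Theorem 2.3** *(a) No circuit (1) with $N\ge2$ is $N$-universal.*

*(b) A circuit with $N\ge3$ and real-analytic $f,g$ is $(N-1)$-universal if and only if it has a regular loop.*

## 3 Application to Generic Circuits of Sigmoidal Neurons

We now turn to the firing rate model of [1],

$$x_i'=-\lambda_ix_i+\sigma\Big(\sum_{j=1}^Na_{ij}x_j\Big)+b_iv,\qquad i=1,\dots,N,\tag{6}$$

where $\lambda_i>0$ and $\sigma$ is tanh or the logistic function. The explicit single-feedback example in [1] has $a_{ij}=0$, that is, no recurrent connections. We assume instead that

$$\text{the numbers }d_i=\sum_ja_{ij}b_j\text{ are nonzero and have pairwise different absolute values.}\tag{7}$$

Conditions of this type are familiar from the controllability theory of recurrent networks [13]. Condition (7) holds with probability one if the weights are drawn from a distribution with a density. It places no limit on the strength of the connections.

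**Theorem 3.1** *Let $N\ge3$, and let the circuit (6) satisfy (7).*

*(a) For every $\eta>0$ it has a regular loop with $|v_0|<\eta$. Hence Theorems 2.1 and 2.2 apply to it, with feedback of arbitrarily small amplitude.*

*(b) Consider any equation (2) of order $n\ge3$, with any initial condition. There are no smooth $K,h$, state $x(0)$ and time $t_*>0$ such that $h(x(t),u(t))=z(t)$ on $[0,t_*)$ for all step inputs with values in $\{0,1\}$ and arbitrary switching times.*

Part (b) extends to simulation for all smooth inputs in $[0,1]$, since these approximate step inputs. Thus the conclusion of [1, Theorem 2.1] is false for almost every network (6) once the order is at least three. By (a) it becomes true, for bounded signals and orders up to $N-2$, when the switching times are confined to a prescribed grid, however fine.

## 4 Discussion

We have shown that exact universal computation on bounded sampled signals does not depend on a special architecture. Almost every network (6) with $n+1\ge3$ neurons and one weak feedback can run any smooth $n$-dimensional program on any number of such input streams, and $n$ neurons never suffice.

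As in Theorem 2.1 of [1], feedback and readout are nonlinear, the initial state is prescribed, and there is no noise. The displacements that carry the computation may be very small, and we give no bound on the derivatives of $K$ and $h$ with respect to the state. How much precision a given task requires, and whether such feedback can be learnt, remain open.

## Appendix: Proofs

We write $\Phi(t,s)$ for the transition matrix of $\xi'=A\xi$, and $e^X$ for the time-one map of a vector field $X$. We use repeatedly the following standard fact.

**(D)** A smooth map that is injective on a compact set, and has invertible derivative at each of its points, is a diffeomorphism on a neighborhood of that set.

### A.1 Preparing the loop

The $i$-th derivative of $\Phi(0,t)B(t)$ is $(-1)^i\Phi(0,t)B_i(t)$. So along a regular loop no nonzero covector annihilates $\Phi(0,t)B(t)$ on an interval. This gives:

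**(C)** For every bounded open interval there are smooth controls $w_1,\dots,w_N$, compactly supported in it, whose responses in (4) from $\xi=0$ form a basis of $\mathbb R^N$ at its end.

Furthermore $B_0,\dots,B_{N-1}$ are independent on an open dense set of times. Indeed, on a given interval let $r$ be maximal such that $B_0,\dots,B_{r-1}$ are independent at some point. Near that point $B_r$, and hence all later $B_i$, are smooth combinations of these vectors. So $r=N$.

By compactness, regularity persists under $C^\infty$-small perturbations of a loop.

**Lemma A.1** *Let $N\ge3$ and $\tau>0$. If there is a regular loop with $|v_0|<\eta$, then there is one whose period $T$ is a multiple of $\tau$ and for which $\gamma:\mathbb R/T\mathbb Z\to\mathbb R^N$ is an embedding.*

**Proof.** *The period.* Take $w_i$ from (C) for $(0,T)$ and extend them periodically. For $T'$ near $T$ use the control $(v_0+\sum a_iw_i)(tT/T')$. By the implicit function theorem, a small $a$ makes the trajectory from $\gamma(0)$ close at time $T'$. Choose $T'/\tau$ rational and traverse the loop several times. From now on $T$ is a multiple of $\tau$.

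*Families of loops.* Let $(\xi^l,w^l)$ be finitely many smooth $T$-periodic solutions of (4). Start at $\gamma(0)+\sum c_l\xi^l(0)$ with the control $v_0+\sum c_lw^l+\sum a_iw_i$. The closing condition determines $a=a(c)$, with $Da(0)=0$. We obtain $T$-periodic loops $(\gamma_c,v_c)$ whose derivatives at $c=0$ are the given solutions.

By (C), a periodic solution of (4) can have any value $(\xi(t),w(t))$ at one time. It can also have any values $\xi(t),\xi(s)$ at two distinct times.

*Immersion.* We claim that near the loop the set $\Sigma=\{(x,v):f(x)+g(x)v=0\}$ lies in finitely many submanifolds of codimension 2. Let $(\gamma(t_0),v_0(t_0))\in\Sigma$ and $p=\gamma(t_0)$. Then $g(p)\ne0$, since otherwise $\gamma\equiv p$ and $B\equiv0$. Locally $\Sigma=\{v=\alpha(x),\ \tilde f(x)=0\}$, where $\alpha=-\langle f,g\rangle/|g|^2$ and $\tilde f=f+\alpha g$.

Suppose that all derivatives of $\tilde f$ vanish at $p$. Then the $B_i(t_0)$ agree with those of the system $x'=(v-\alpha(x))g(x)$. For that system the recursion gives only multiples of $g$, which contradicts regularity. So some component of $\tilde f$ vanishes to finite order at $p$. At each nearby zero of this component, one of finitely many of its partial derivatives (of order $\ge0$) vanishes with nonzero gradient. This proves the claim.

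By compactness there is a family for which $c\mapsto(\gamma_c(t),v_c(t))$ is a submersion for all $t$ and small $c$. The preimage of $\Sigma$ in $(c,t)$-space has codimension at least 2, so it projects to a null set of parameters $c$. Hence we may assume that $\gamma'$ never vanishes.

*Injectivity.* Now all curves $C^1$-close to $\gamma$ are injective on time intervals of some fixed length. On the compact set of pairs $(t,s)$ that are at least this far apart, choose a family for which $c\mapsto\gamma_c(t)-\gamma_c(s)$ is a submersion. Its zero set in $(c,t,s)$-space has codimension $N\ge3$, and again projects to a null set. ∎

Given such a loop, choose a smooth $K_0$ with $K_0(\gamma(t))=v_0(t)$ and $\sup|K_0|<\eta$, and replace $f$ by $f+gK_0$. This adds $B\,DK_0(\gamma)$ to $A$. It changes each $B_i$ by a combination of $B_0,\dots,B_{i-1}$, so the loop remains regular.

*In A.2–A.4 we therefore assume that $\gamma$ is embedded and $v_0=0$.* It suffices to construct arbitrarily small feedbacks for the new $f$. Note that now $\gamma''=A\gamma'$.

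Put $m=N-1$. The normal bundle of $\gamma$ is orientable and hence trivial. So there is a smooth $T$-periodic $N\times m$ matrix $E(t)$ such that $(\gamma'(t),E(t))$ is invertible. Define $\Pi(t)$ by $\Pi\gamma'=0$ and $\Pi E=I$.

The formula $x=\gamma(\theta)+E(\theta)\omega$ gives coordinates $(\theta,\omega)$ in a tube around $\gamma$. Put $\Lambda_\delta(x)=(\theta,\omega/\delta)$. Then

$$\Lambda_\delta(\gamma(t)+\delta\xi)\ \text{ extends smoothly to }\delta=0,\text{ with value }(t,\Pi(t)\xi).\tag{8}$$

### A.2 Steering without collisions

Fix a compact set $P$ of parameters $q\in\mathbb R^d$, a smooth $\psi:\mathbb R^d\to\mathbb R^m$, and $\kappa>0$. Call a smooth map $q\mapsto\xi(q)\in\mathbb R^N$ *good at time $t$* if

$$\Pi(t)\xi(q)=Q\,(\psi(q)+e(q))$$

with an invertible matrix $Q$ and $|De|<\kappa$ on $P$. We refer to the sign of $\det Q$ as its *sign*.

**Lemma A.2** *Let $\xi^0,\xi^1$ be good at times $t_0<t_1$, with the same sign. Then there is a smooth control $w(t,q)$, zero for $t$ near $t_0$ and $t_1$, that steers (4) from $\xi^0(q)$ to $\xi^1(q)$ through maps that are good at all times.*

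The proof winds a path around a closed nondegenerate curve. This device is known from the homotopy theory of such curves [14].

**Proof.** *Step 1: uncontrolled motion.* Let $\xi^-=\Phi(t,t_0)\xi^0$ and $\xi^+=\Phi(t,t_1)\xi^1$. Since $\Phi(t,s)\gamma'(s)=\gamma'(t)$, we have

$$\Pi(t)\Phi(t,s)=[\Pi(t)\Phi(t,s)E(s)]\,\Pi(s).$$

The bracket is invertible and equals $I$ for $t=s$. So $\xi^\pm$ are good at all times, with unchanged sign. It suffices to pass from $\xi^-$ to $\xi^+$ within some interval $[a,b]\subset(t_0,t_1)$.

*Step 2: a scalar coordinate.* Choose $[a,b]$ so that $B_0,\dots,B_m$ are independent on it. Let $\ell(t)$ be a smooth nonzero row vector that annihilates $B_0,\dots,B_{m-1}$. Put $\ell_0=\ell$ and $\ell_{i+1}=\ell_i'+\ell_iA$. From $(\ell_iB_j)'=\ell_{i+1}B_j-\ell_iB_{j+1}$ we get

$$\ell_iB_j=0\quad(i+j<m),\qquad \ell_iB_j=\ell B_m\neq0\quad(i+j=m).$$

Hence $\ell_0,\dots,\ell_m$ are independent. Smooth solutions of (4) on $[a,b]$ therefore correspond bijectively to arbitrary smooth functions $p=\ell\xi$, through

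$$p^{(i)}=\ell_i\xi\quad(0\le i\le m),\qquad p^{(m+1)}=\ell_{m+1}\xi+(\ell B_m)w.$$

As $\gamma'$ is a nonzero solution, $\ell\gamma'$ is not identically zero. Shrink $[a,b]$ and rescale $\ell$ so that $\ell\gamma'\equiv1$. Then $\ell_i\gamma'=0$ for $1\le i\le m$. Consequently

$$(p',\dots,p^{(m)})^\top=S(t)\,\Pi(t)\xi\tag{9}$$

with a smooth invertible matrix $S(t)$. Put $p^\pm=\ell\xi^\pm$.

*Step 3: a closed curve.* We need a periodic curve $c(s)\in\mathbb R^m$ for which the matrix $C(s)$ with rows $c'(s),\dots,c^{(m)}(s)$ is always invertible.

For even $m$ take $c=(\cos js,\sin js)_{j\le m/2}$. Together with the constant 1, its components form a fundamental system of a linear equation of order $m+1$. So the Wronskian $\det C$ does not vanish.

For odd $m\ge3$ the same argument applies to $c_0=(s,(\cos js,\sin js)_{j\le(m-1)/2})$, whose derivative is periodic. Define $c'(s)$ by rotating the first two coordinates of $c_0'(s)$ through the angle $s/l$, where $l\ge2$ is an integer. All components of $c'$ have mean zero over $[0,2\pi l]$, so $c$ is periodic. Up to the rotation, $C$ differs from the matrix of $c_0$ by $O(1/l)$. Hence it is invertible for large $l$.

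*Step 4: the interpolation.* Write $\Pi(a)\xi^-(a)=Q_0(\psi+e_0)$ and $\Pi(b)\xi^+(b)=Q_1(\psi+e_1)$. The matrices

$$M(0)=C(0)^{-1}S(a)Q_0,\qquad M(1)=C(0)^{-1}S(b)Q_1$$

have determinants of equal sign. Join them by a smooth path $M(r)$ of invertible matrices. Let $\chi(r)$ increase smoothly from 0 to 1, and put

$$Y(r,q)=M(r)\big(\psi+(1-\chi(r))e_0+\chi(r)e_1\big).$$

Choose a smooth $\rho(r,q)$ such that $\langle c(0),Y\rangle+\rho$ equals $p^-(a,q)$ at $r=0$ and $p^+(b,q)$ at $r=1$. We take $M,\chi,\rho$ independent of $r$ near $r=0$ and $r=1$. For a large multiple $L$ of the period of $c$, put

$$\tilde p(s,q)=\langle c(s),Y(s/L,q)\rangle+\rho(s/L,q),\qquad0\le s\le L.$$

Then

$$(\partial_s\tilde p,\dots,\partial_s^m\tilde p)^\top=C(s)Y(s/L,q)+O(1/L).$$

The remainder and its $q$-derivative are $O(1/L)$ uniformly on $[0,L]\times P$, and the remainder vanishes near $s=0$ and $s=L$.

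Let $s(t)$ be a diffeomorphism from $[a,b]$ onto $[0,L]$ with $s'=1$ near both ends, and put $p(t,q)=\tilde p(s(t),q)$. By the chain rule, the first $m$ derivatives of $p$ arise from those of $\tilde p$ through an invertible triangular matrix $R(t)$ that does not depend on $q$. By (9),

$$\Pi\xi=S^{-1}RCM\,\big(\psi+(1-\chi)e_0+\chi e_1+O(1/L)\big).$$

Here we used that $C^{-1}$ and $M^{-1}$ are bounded independently of $L$. Fix $L$ so large that $\xi$ is good throughout $[a,b]$.

*Step 5: the ends.* By construction $p$ agrees with $p^-$ to order $m$ at $a$. Replace $p$ by $p+\vartheta((t-a)/\nu)(p^--p)$, where the cutoff $\vartheta$ is 1 near 0 and vanishes beyond 1. This changes the $t$-derivatives up to order $m$, and their $q$-derivatives, by $O(\nu)$. So $\xi$ remains good for small $\nu$, and now $\xi=\xi^-$ and $w=0$ near $a$. Do the same at $b$. ∎

**Lemma A.3** *Let $(\xi,w)(t,q)$ be a smooth family of solutions of (4) on $[t_0,t_1]$, and let $I$ be an open subinterval. For small $\delta$ and $q$ near $P$ there is a family $(\xi_\delta,w_\delta)$, smooth in $(\delta,t,q)$ and equal to $(\xi,w)$ at $\delta=0$, such that:*

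- *$x=\gamma+\delta\xi_\delta$ solves (1) with $v=\delta w_\delta$;*
- *$\xi_\delta=\xi$ at $t_0$ and $t_1$, and $w_\delta=w$ outside $I$.*

**Proof.** Take $w_i$ from (C) for $I$. Starting from $\xi(t_0,q)$, solve

$$\xi_\delta'=\frac{f(\gamma+\delta\xi_\delta)-f(\gamma)}{\delta}+g(\gamma+\delta\xi_\delta)\Big(w+\sum a_iw_i\Big).$$

The right side is smooth through $\delta=0$, where the equation becomes (4). The condition $\xi_\delta(t_1)=\xi(t_1,q)$ holds at $(\delta,a)=(0,0)$, and there its derivative in $a$ is invertible. The implicit function theorem and compactness of $P$ give a smooth solution $a(\delta,q)$ with $a(0,q)=0$. ∎

### A.3 Proof of Theorem 2.1

Let $n=m$, and let $D$ be the closed ball whose radius exceeds that of $Z$ by 2. Multiply $F$ by a cutoff in $z$ that equals 1 on $Z$ and is supported in the interior of $D$. The flow $\varphi_t(z,u)$ for constant $u$ is then complete and preserves $D$. Put

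$$\varepsilon'=\frac{\min(\varepsilon,1/2)}{1+\operatorname{diam}U},\qquad\kappa=\frac{\varepsilon'}6,\qquad q=(z,u),\qquad P=D\times U,\qquad\psi(q)=z.$$

Dividing $\tau$ by an integer only enlarges the set of held inputs and the grid. We may thus assume that $|D(\varphi_r-\psi)|<\kappa$ on $P$ for $|r|\le\tau$. Choose the loop as in A.1 for this $\tau$, and put $t_j=j\tau$.

*A family of trajectories.* On $[t_j,t_{j+1}]$ apply Lemma A.2 to

$$\xi^0=E(t_j)z,\qquad\xi^1=E(t_{j+1})\varphi_\tau(z,u).$$

Then apply Lemma A.3, with $I$ away from the endpoints. Do this for the finitely many intervals in one period. For $t\in[t_j,t_{j+1}]$ define

$$\Psi(t,\zeta,u)=\gamma(t)+\delta\xi_\delta(t,z,u),\qquad V(t,\zeta,u)=\delta w_\delta(t,z,u),\qquad z=\varphi_{t_j-t}(\zeta,u).\tag{10}$$

For $t$ near $t_j$, on either side, we have $V=0$ and

$$\Psi=e^{(t-t_j)f}\big(\gamma(t_j)+\delta E(t_j)\varphi_{t_j-t}(\zeta,u)\big).$$

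So $\Psi$ and $V$ are smooth and $T$-periodic in $t$. By construction

$$\partial_t\Psi+\partial_\zeta\Psi\,F(\zeta,u)=f(\Psi)+g(\Psi)V,\qquad\Psi(t_j,\zeta,u)=\gamma(t_j)+\delta E(t_j)\zeta.\tag{11}$$

*Inversion.* By (8), $\Lambda_\delta\Psi$ extends smoothly to $\delta=0$. By Lemma A.2, its value there has the form

$$\big(t,\ Q(t)(\zeta+e^*(t,\zeta,u))\big),\qquad|D_{(\zeta,u)}e^*|\le\kappa+\kappa(1+\kappa)\le3\kappa\le\tfrac14\ \text{ on }P.\tag{12}$$

Since $D$ is convex, $\zeta\mapsto\zeta+e^*$ is injective on $D$ with invertible derivative. Apply (D) to the map $(\delta,t,\zeta,u)\mapsto(\delta,\Lambda_\delta\Psi,u)$ at $\delta=0$. It follows that for small $\delta>0$ the map

$$(t,\zeta,u)\mapsto(\Psi(t,\zeta,u),u)$$

is a diffeomorphism on a neighborhood of $(\mathbb R/T\mathbb Z)\times D\times U$. Let $\Omega$ be the image of this compact set.

Define $h$ and $K$ near $\Omega$ by $h(\Psi,u)=\zeta$ and $K(\Psi,u)=V$, and extend them by a cutoff. Then $K=O(\delta)$.

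At $\delta=0$, the derivative of $\zeta$ in $u$ at a fixed value of (12) is $-(I+\partial_\zeta e^*)^{-1}\partial_ue^*$. Its norm is at most $4\kappa<\varepsilon'$. Since $\Lambda_\delta$ does not depend on $u$, for small $\delta$ we obtain

$$|\partial_uh|\le\varepsilon'\quad\text{on }\Omega.\tag{13}$$

*Held inputs.* Start at $x(0)=\gamma(0)+\delta E(0)z(0)$. By the first identity in (11), $\Psi(t,z(t),u(t))$ solves the closed loop equation on each interval of the grid. By the second, it is continuous when $u$ switches. So it equals $x(t)$. Hence $h(x(t),u(t))=z(t)$, and $x(t)$ stays in the projection of $\Omega$. This proves universality.

*Parts (a) and (b).* The points of $\Omega$ with $h$ in the interior of $D$ form a relatively open subset of $\mathbb R^N\times U$. Suppose that $(x,u)\in\Omega$ and $h(x,u)\in Z$, and move $u$ along a segment in $U$ with $x$ fixed. By (13), $h$ changes by at most $\varepsilon'$ times the length of the segment, which is less than 1. Hence the pair remains in that open subset.

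Moving $u$ to 0 gives the bound in (a). The equality at grid times follows from the second identity in (11).

For (b), the same observation shows that $(x,u)$ does not leave $\Omega$ while $y$ stays in $Z$, and that a jump $\Delta u$ changes $y$ by at most $\varepsilon'|\Delta u|$. Between jumps, (11) gives $y'=F(y,u)+\partial_uh\cdot u'$. Integration yields (5). ∎

### A.4 Proof of Theorem 2.2

Add dummy variables so that $n=N-2$. Cut off $F_0,F_1$ and refine $\tau$ as in A.3, with $\kappa=1/12$. Choose a loop whose period is a multiple of $2\tau$. This time we use Lemma A.2 with $\psi(q)=q=(z,u)\in\mathbb R^m$, so that the input is stored along with the state.

If $B$ were parallel to $\gamma'$ on an interval, then so would be all $B_i$, because $\gamma''=A\gamma'$. Hence $\Pi B\ne0$ on an open dense set of times. After shifting the time origin of the loop, this holds at all $t_j$. Choose $N\times n$ matrices $E_j$, periodic in $j$, such that

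$$\operatorname{sign}\det\big(\Pi(t_j)E_j,\ \Pi(t_j)B(t_j)\big)=(-1)^j.$$

On a short initial piece of $[t_j,t_{j+1}]$, solve (4) from $E_jz$ with $w=\vartheta(t)u$. Here $\vartheta\ge0$ equals 1 near $t_j$ and 0 near the other end of the piece. For $t>t_j$ we get $\Pi\xi=Q(t)q$. The last column of $Q(t)$, divided by $\int_{t_j}^t\vartheta$, is close to $\Pi(t_j)B(t_j)$. So $\xi$ is good, with sign $(-1)^j$.

On a short final piece, solve (4) backward from $E_{j+1}\varphi_\tau(z,u)$ in the same way. The integral of $\vartheta$ is now taken in the negative direction. So for $t<t_{j+1}$ the solution is good, with sign $-(-1)^{j+1}=(-1)^j$.

Join the two pieces by Lemma A.2, and apply Lemma A.3 with $I$ between them. Define $\Psi,V$ by (10). Then (11) holds with $E_j$ in place of $E(t_j)$.

For $t$ near $t_j$ we have $V=\delta u$ and $\Psi(t,\zeta,u)=\hat\Psi_j(t,\zeta,(t-t_j)u)$, where

$$\hat\Psi_j(t,\zeta,s)=e^{(t-t_j)f+\delta sg}\Big(\gamma(t_j)+\delta E_j\,e^{-(t-t_j)F_0-sF_1}(\zeta)\Big).$$

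At $\delta=0$ the first component of $\Lambda_\delta\hat\Psi_j$ is $t$. At $t=t_j$ its second component is $\Pi(t_j)\big(E_je^{-sF_1}(\zeta)+sB(t_j)\big)$. For $s=0$ this is injective in $\zeta$ and has invertible derivative in $(\zeta,s)$. By (D) there is an $r>0$ such that, for all small $\delta>0$, $\hat\Psi_j$ is a diffeomorphism near the set

$$|t-t_j|\le4r,\qquad\zeta\in D,\qquad|s|\le4r\max_U|u|.$$

Take $r<\tau/8$ so small that the above formulas for $V$ and $\Psi$ hold for $|t-t_j|\le4r$. Let $h_j(x)$ be the $\zeta$-component of $\hat\Psi_j^{-1}(x)$, and put $K_j=\delta u$.

On the set where $t$ has distance at least $r$ from the grid, (12) holds with $(\zeta,u)$ in place of $\zeta$. So for small $\delta$, $\Psi$ itself is a diffeomorphism near this set. There $\zeta$ and $V$ become functions $h_*(x)$ and $K_*(x)$.

Extend all these functions by cutoffs. Combine them by a partition of unity in $\theta(x)$, subordinate to the arcs $|\theta-t_j|<3r$ and to the set where $\theta$ has distance more than $2r$ from the grid. For small $\delta$ we have $|\theta(\Psi)-t|<r$. So at $x=\Psi(t,\zeta,u)$ every pair with nonzero weight takes the value $(\zeta,V)$. We obtain $h(\Psi)=\zeta$ and $K(\Psi,u)=V$, with $K=O(\delta)$. The argument for held inputs in A.3 completes the proof. ∎

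### A.5 Existence of regular loops

Let $\mathcal L_0(x)$ be the span at $x$ of $g$ and all brackets $[X_1,[\dots,[X_r,g]]]$ with $X_i\in\{f,g\}$. Call a trajectory *nonsingular* if (4) is controllable along it. A trajectory with a nonsingular piece is nonsingular. The next two lemmas are variants of known results on nonsingular controls [15].

**Lemma A.4** *If $\mathcal L_0(p)=\mathbb R^N$ and $\eta>0$, then there are arbitrarily short nonsingular trajectories from $p$ with step controls in $\{0,\eta\}$.*

**Proof.** Consider all such controls of duration less than $t_*$, where $t_*$ is so small that $\mathcal L_0=\mathbb R^N$ along their trajectories. Choose one for which the span of the vectors $\Phi(0,t)B(t)$ has maximal dimension, and let $p'$ be its endpoint.

Suppose that this span is proper. By maximality, some nonzero covector at $p'$ annihilates the pullback of $g$ along every short prolongation. Differentiate with respect to the durations of the added steps. The covector then annihilates all $[X_1,[\dots,[X_r,g]]](p')$ with $X_i\in\{f,f+\eta g\}$ and $r\ge0$. These span $\mathcal L_0(p')$, a contradiction. ∎

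**Lemma A.5** *If an analytic circuit has a closed nonsingular trajectory with piecewise continuous control $v$ and $\sup|v|<\eta$, then it has a regular loop with $|v_0|<\eta$.*

**Proof.** Let $T$ be the duration and $p$ the starting point. By density there are $T$-periodic trigonometric polynomials $w_1,\dots,w_N$ whose responses in (4) form a basis. The Fejér means $v_l$ of $v$ converge to $v$ in $L^1$ and satisfy $|v_l|\le\sup|v|$.

The endpoint of the control $v_l+\sum a_iw_i$, as a function of $a$, converges in $C^1$ near 0 to a local diffeomorphism that maps 0 to $p$. So for large $l$ a small $a$ closes the trajectory and keeps it nonsingular. This gives an analytic periodic pair with $|v_0|<\eta$.

If a nonzero covector annihilated all $\Phi(0,t)B_i(t)$ at one time, then by analyticity it would annihilate $\Phi(0,t)B(t)$ at all times. This contradicts nonsingularity. ∎

### A.6 Proof of Theorem 2.3

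Suppose that the circuit simulates the task $z'=u$ with $n=k\ge2$, where $U$ and $Z$ have radii 1 and $2\tau$. Put $X_u=f+gK(\cdot,u)$ and

$$\mathcal H=\{x:h(x,u)=h(x,0)\text{ for all }u\in U\}.$$

Call a state *ready* if it can serve as $x(0)$ for $z(0)=0$. Ready states lie in $\mathcal H$ and satisfy $h=0$.

**(a)** For a ready state $p$ put $\iota(u)=e^{\tau X_u}(p)$. The next input value is arbitrary, so $h(\iota(u),u')=\tau u$ for all $u,u'\in U$. Hence $\iota$ embeds $U$ in $\mathcal H$. The state $p_0=\iota(0)$ is ready, and therefore

$$\partial_xh(p_0,u)\,X_u(p_0)=u\qquad(u\in U).\tag{14}$$

The vectors $X_u(p_0)$ lie on a line, whereas $U$ does not. So $\partial_xh(p_0,u)\ne\partial_xh(p_0,0)$ for some $u$. Near $p_0$, the set $\mathcal H$ thus lies in a smooth hypersurface, the zero set of one component of $h(\cdot,u)-h(\cdot,0)$. Since $\mathcal H$ contains $\iota(U)$, we get $n\le N-1$.

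**(b)** Sufficiency is Theorem 2.1. For necessity let $n=N-1$.

*Step 1: the circuit returns exactly.* An *excursion* is a nonempty finite sequence of input values that leads $z$ from 0 back to 0 within $Z$. The ready states form a compact set, by continuous dependence on initial conditions, and excursions map this set into itself. By Zorn's lemma it has a minimal nonempty compact subset $\mathcal M$ that is invariant under excursions. By minimality, the images under excursions of any point of $\mathcal M$ are dense in $\mathcal M$.

Take $p\in\mathcal M$, so that $p_0\in\mathcal M$. Now $\iota(U)$ has the dimension of the hypersurface found in (a). So $\mathcal H$ coincides with $\iota(U)$ near $p_0$. On $\iota(U)$ the readout vanishes only at $p_0$. Hence $p_0$ is isolated in $\mathcal M$, and it is reached exactly from every point of $\mathcal M$.

Rename this point $p$, and define $\iota$ and $p_0$ anew from it. There is a closed trajectory through $p$ whose duration is a positive multiple of $\tau$. Moreover, every state visited during an excursion from $p$ can be steered back to $p$.

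*Step 2: an open set of such states.* The excursions $(u,u',-u',-u)$ visit all states $e^{sX_{u'}}(\iota(u))$ with $0\le s\le\tau$. If $X_{u'}(p_0)=D\iota(0)a$, then (14) and the identity $h(\iota(u),u')=\tau u$ give $a=u'/\tau$. This cannot hold for all $u'$, because the vectors $X_{u'}(p_0)$ lie on a line. So some $X_{u'}$ is transversal to $\iota(U)$ at $p_0$. Hence there is a nonempty open set $W$ of states that can be reached from $p$ and steered back to $p$.

*Step 3: the case where $\mathcal L_0=\mathbb R^N$ somewhere.* By analyticity this holds on a dense set, so it holds at a point of $W$. Lemma A.4 gives a nonsingular trajectory inside $W$, which we close by passing through $p$. Lemma A.5 gives a regular loop.

*Step 4: the case where $\dim\mathcal L_0<N$ everywhere.* We show that a suitable $\tau$ leads to a contradiction. We use the orbit theorem for analytic vector fields [16]: orbits are connected immersed submanifolds, their tangent spaces are the values of the generated Lie algebra, and controlled trajectories stay in them. Apply it to $\{f,g\}$ on $\mathbb R^N$ and to $\{f+\partial_t,g\}$ on $\mathbb R^{N+1}$. The orbits of the second family have dimension at most $N$.

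Let $O$ be an open orbit of the first family, and let $x\in O$. The orbit of $(x,0)$ projects onto $O$ by a submersion, and hence by a local diffeomorphism. So

$$\Gamma_O=\{T:(x,T)\text{ lies in the orbit of }(x,0)\}$$

is countable. It does not depend on $x\in O$, since time translations permute the orbits. There are at most countably many open orbits. We can therefore choose $\tau$ so that no positive multiple of it lies in any $\Gamma_O$.

For this $\tau$, Step 2 shows that the orbit $O$ of $p$ contains $W$, so it is open. Step 1 then puts a positive multiple of $\tau$ into $\Gamma_O$, a contradiction. ∎

### A.7 Proof of Theorem 3.1

Here $g=b$ is constant. Put $y_i=\sum_ja_{ij}x_j$. For $r\ge2$ we have

$$\mathrm{ad}_b^rf(x)=\partial_s^rf(x+sb)\big|_{s=0}=\big(d_i^{\,r}\,\sigma^{(r)}(y_i)\big)_{i\le N}.$$

If a covector $\mu$ annihilates all these vectors, then by analyticity $\sum_i\mu_id_i^2\sigma''(y_i+d_is)=0$ for all $s$. As $s\to\infty$, $\sigma''(y_i+d_is)$ is asymptotic to a nonzero multiple of $e^{-\beta|d_i|s}$, where $\beta=2$ for tanh and $\beta=1$ for the logistic function. By (7) these rates are distinct, so $\mu=0$. Thus

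$$\text{the vectors }\mathrm{ad}_b^rf(x),\ r\ge2,\text{ span }\mathbb R^N\text{ at every }x.\tag{15}$$

In particular $\mathcal L_0=\mathbb R^N$ everywhere.

**(a)** We use the standard construction of invariant control sets [17]. The box $|x_i|\le(1+\eta|b_i|)/\lambda_i$ is forward invariant under step controls in $\{0,\eta/2\}$. Let $\mathcal M$ be a minimal nonempty compact subset with this property. The states reachable from any point of $\mathcal M$ are dense in $\mathcal M$.

By Lemma A.4, a nonsingular trajectory with such a control leads from some $p\in\mathcal M$ to some $p_1\in\mathcal M$. By the implicit function theorem, every state near $p$ is steered to $p_1$ along a nonsingular trajectory, by a uniformly close control. Some state near $p$ is reachable from $p_1$. So there is a closed nonsingular trajectory with $\sup|v|<\eta$, and Lemma A.5 applies.

**(b)** Suppose that $K,h,x(0),t_*$ exist. The input may be switched to 0 at any instant, so we can replace $h$ by $h(\cdot,0)$. Let $X_0,X_1$ be the closed loop fields for $u=0,1$. Then $X_1-X_0=\alpha b$ with a smooth function $\alpha$. Let $Y_0,Y_1$ be the corresponding fields of (2) in the variables $(z,\dots,z^{(n-1)})$.

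Let $\mathcal R$ be the set of circuit states reached before time $t_*$. Differentiating with respect to the durations of further input steps shows that $X_{i_1}\cdots X_{i_r}h$ at a point of $\mathcal R$ equals $Y_{i_1}\cdots Y_{i_r}z$ at the corresponding target state. Since $Y_1-Y_0=\partial/\partial z^{(n-1)}$, on $\mathcal R$ we obtain

$$\alpha\,L_bX_0^{\,j}h=0\quad(0\le j\le n-2),\qquad\alpha\,L_bX_0^{\,n-1}h=1,\tag{16}$$

where $L$ denotes the Lie derivative. Thus $\alpha\neq0$ on $\mathcal R$. Near $x(0)$, the fields $f$ and $b$ are therefore smooth combinations of $X_0$ and $X_1$. By (15), the Lie algebra generated by $X_0,X_1$ has full rank at $x(0)$.

Krener's theorem [16] states that under this rank condition the set reachable in arbitrarily short time has nonempty interior. So $\mathcal R$ contains a nonempty open set $W$.

Since $n\ge3$, the cases $j=0,1$ of (16) give $L_bh=0$ and $L_bL_fh=0$ on $W$. Hence $b$ and $[b,f]$ annihilate $h$ on $W$, and so do all $\mathrm{ad}_b^rf$ with $r\ge2$. By (15), $h$ is locally constant on $W$. This contradicts the last identity in (16). ∎
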